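# Does Bootstrapping Tame Exploding Gradients? Curl and a Depth-to-Width Law for Synthetic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic gradients replace backpropagation by a chain of local regressions, each trained on the output of the next. Exact predictors reduce variance, but the available bound for inexact predictors multiplies their error by a Jacobian norm at every layer. We determine how these errors grow in deep noisy networks. With bounded activations, a bounded error stays controlled in every network if and only if it is curl-free. Removing the curl gives a learned, unbiased estimator whose mean squared error from $n$ samples is $O(1/n)$ uniformly in depth. Without this step, a network of width two already needs exponentially many samples. Our main theorem concerns random normalized networks of width $d\ge4$ with infinitely wide hidden blocks. For every smooth activation and every gain, errors grow in mean square at rate at most $(d-2)/(d-3)$ per layer, and this constant is sharp. The rate for backpropagation is unbounded in the gain. In these networks, bootstrapping turns any gradient explosion over $L$ layers into growth of order at most $\exp(L/(d-3))$.

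## 1 Introduction

Backpropagation (BP) multiplies one Jacobian per layer. In a deep stochastic network this product can have exponentially large variance even when the expected gradient is small [17, 19]. Synthetic gradients (SG) [12] never form the product. Each layer predicts the feedback it will receive and passes that prediction backward, much as temporal-difference (TD) learning does for rewards.

Zhang, Tang and Koyejo [25] asked when this improves sample efficiency. They proved that an oracle predictor beats BP when the feedback is uncertain, their condition $(A)$, and local observations determine its conditional mean, their condition $(B)$. They analyzed learned predictors in a network with two hidden layers. At depth $L$, with Jacobian norms at most $J$ and regression error $\epsilon$ per layer, their bias bound has order $\epsilon J^L$. This is also the worst-case order of growth of BP.

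The analogy with TD does not settle whether this growth is real. The TD operator averages scalars and cannot enlarge a uniform error. The SG operator averages vectors after multiplying them by Jacobians, so it can be stable only through cancellation. We therefore ask:

> *When the predictors are imperfect, does bootstrapping remove the exponential cost of depth, or only move it into the regression errors?*

**We obtain four results**, all in networks that satisfy $(A)$ and $(B)$ exactly.

Section 3 reduces the question to an amplification factor. This factor gives the bias caused by inexact predictors and controls the variance of a predictor learned from the same samples as BP.

Section 4 shows that curl-free errors add across layers, in every network with bounded activations. A local projection enforces this property and gives an unbiased estimator whose error is bounded uniformly in depth.

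Section 5 proves the converse. Every error with nonzero curl is amplified exponentially by some network. On one planar network the oracle has error $O(1/n)$, while BP and the unprojected learned estimator have error $\Omega(3.6^L/n)$.

Section 6 contains the main theorem. In random normalized networks, unconstrained errors grow at rate at most $(d-2)/(d-3)$, however strongly the gradients explode. Learned synthetic gradients are consequently exponentially more sample efficient than BP on typical high-gain networks. Related work and all proofs are in the appendix.

## 2 Synthetic Gradients as Vector Fields

We treat each layer as one vector-valued node. For $l=1,\dots,L$,

$$
m_l=f_l(x_{l-1}),\qquad y_l=m_l+\sigma\xi_l,\qquad x_l=N(y_l),
$$

where $\sigma>0$ and the $\xi_l$ are independent standard Gaussian vectors in $\mathbb R^d$. We write $q$ for the density of $\sigma\xi_l$. In a **plain** network, $N$ is the identity. In a **normalized** network, $N(y)=y/|y|$, the states lie on the unit sphere, and $d\ge4$. Each $f_l$ is $J$-Lipschitz and satisfies $|f_l|\le R$. We set $Df_l=0$ where the derivative does not exist, and assume that $Df_1(x_0)$ exists almost surely.

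Fix a scalar parameter $\theta$ upstream of $x_0$, and let $T_0=\partial x_0/\partial\theta$ satisfy $|T_0|\le1$. The pair $(x_0,T_0)$ may be random and is independent of the noise. Define

$$
D_l=DN(y_l)\,Df_l(x_{l-1}),\qquad T_l=D_lT_{l-1}.
$$

The last layer receives vectorized feedback $g_L$ with $|g_L|\le1$. Its conditional mean given the forward pass is $h_L(x_L)$. We call the feedback *loss-based* if $h_L=\nabla\ell$ for some function $\ell$. The target is the mean of the BP gradient,

$$
\mu=\mathbb E\langle T_L,g_L\rangle .
$$

Condition $(A)$ holds because the nodes are stochastic, and $(B)$ holds by the Markov property.

TD acts on functions $V$, and SG acts on vector fields $e$:

$$
\textbf{TD: }\ P_lV(x)=\mathbb E[V(x_l)\mid x_{l-1}=x],
\qquad
\textbf{SG: }\ Q_le(x)=\mathbb E[D_l^\top e(x_l)\mid x_{l-1}=x].
$$

Equivalently,

$$
Q_le(x)=Df_l(x)^\top(\mathcal Se)(f_l(x)),\qquad
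\mathcal Se(m)=\int q(y-m)\,DN(y)^\top e(N(y))\,dy .
$$

A *gradient field* is the almost-everywhere gradient of a Lipschitz function. On $\mathbb R^d$, these are the bounded fields whose distributional curl vanishes. Since convolution commutes with differentiation,

$$
Q_l\nabla V=\nabla P_lV. \tag{1}
$$

The TD–SG analogy is thus exact on gradient fields. A fitted predictor is usually not a gradient field, even when its target is.

## 3 Problem Formulation: Error Amplification and Gradient Estimation

Fix bounded predictors $\hat h_l$ and mixing weights $\lambda_l\in[0,1]$. On a chain, the propagation rule of [25] takes the form

$$
\tilde g_L=g_L,\qquad
\tilde g_l=\lambda_lD_{l+1}^\top\tilde g_{l+1}+(1-\lambda_l)\hat h_l(x_l).
$$

The regression residual at layer $l$ is

$$
e_l(x)=\hat h_l(x)-\mathbb E[D_{l+1}^\top\tilde g_{l+1}\mid x_l=x].
$$

**Definition 1 (Response and amplification).** The response to a field $e$ at layer $l$, and the amplification at that layer, are

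$$
B_l(e)=\mathbb E\langle T_l,e(x_l)\rangle,\qquad
A_l=\sup_{\|e\|_\infty\le1}|B_l(e)|=\mathbb E\,\big|\mathbb E[T_l\mid x_l]\big| .
$$

**Lemma 1.** The bias of synthetic gradient propagation is

$$
\mathbb E\langle T_0,\tilde g_0\rangle-\mu=\sum_{l=0}^{L-1}(1-\lambda_l)B_l(e_l).
$$

BP depends on the size of $T_l$, whereas SG depends on its conditional mean. A constant mixing weight $\lambda<1$ rescales the worst-case bias without changing its rate of growth.

We next specify a learned estimator. It uses kernel regression with the stochastic mesh weights of Broadie and Glasserman [3].

**Definition 2 (Learned synthetic gradients).** Take $n$ independent forward passes, indexed by superscripts, and set $\hat g_L^j=g_L^j$. For $l=L,\dots,1$, compute

$$
\phi_l(m)=\sum_{j=1}^n\frac{q(y_l^j-m)}{\sum_{i=1}^nq(y_l^j-m_l^i)}\,DN(y_l^j)^\top\hat g_l^j,
\qquad
\hat g_{l-1}^i=Df_l(x_{l-1}^i)^\top(\Pi\phi_l)(m_l^i).
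$$

Return $\hat\mu=\frac1n\sum_i\langle T_0^i,\hat g_0^i\rangle$. The **unprojected** estimator takes $\Pi$ to be the identity. The **curl-free** estimator takes

$$
\Pi\phi(m)=\nabla_m\int_0^1\langle\phi(tm),m\rangle\,dt .
$$

This last map sends every smooth field to a gradient and leaves gradients unchanged. Both estimators are local and fully bootstrapped, and neither uses the value of the loss. Write $Q_l^\Pi e=Df_l^\top\,(\Pi\mathcal Se)\circ f_l$.

**Theorem 1.** The unprojected estimator is unbiased. The curl-free estimator is unbiased for loss-based feedback. Moreover:

**(a)** Suppose that $\|Q^\Pi_{a+1}\cdots Q^\Pi_be\|_\infty\le M\rho^{\,b-a}\|e\|_\infty$ for all $0\le a\le b\le L$ and all bounded $e$. Put $\Gamma=C(d,\sigma)J^2\exp(11R^2/\sigma^2)$ for a suitable constant $C(d,\sigma)$, and let $\beta=M^2\Gamma/n$. Then

$$
\operatorname{Var}(\hat\mu)\le\frac{M^2\rho^{2L}}n+M^2L\beta\,(\rho^2+\beta)^{L-1}.
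$$

**(b)** Suppose that $g_L-h_L(x_L)$ is independent of the forward pass and has covariance $\nu^2I$. Every estimator that is linear in the feedback and unbiased for all fields $h_L$ has mean squared error (MSE) at least $\nu^2A_L^2/n$. BP has MSE at least $\nu^2\,\mathbb E|T_L|^2/n$.

Both bounds measure amplification. Part (a) takes the worst starting layer and state, while part (b) starts from $(x_0,T_0)$. It remains to determine how large the amplification is.

## 4 A Condition Under Which Errors Do Not Grow with Depth

**Theorem 2.** Consider a plain network with loss-based feedback, and take $J\ge1$ and $R\ge\sigma$ without loss of generality.

**(a)** If every $\hat h_l$ is a gradient field and $\|e_l\|_\infty\le\epsilon$, then

$$
\big|\mathbb E\langle T_0,\tilde g_0\rangle-\mu\big|\le\frac{JR}{\sigma}\,\epsilon\sum_{l=0}^{L-1}(1-\lambda_l).
$$

**(b)** There is a constant $C=C(d,\sigma,J,R)$ such that the curl-free estimator has MSE at most $C/n$ for every $n\ge C$ and every depth $L$.

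Part (a) replaces $J^L$ by $LJR/\sigma$. It has no explicit dependence on width and allows any predictor obtained by differentiating a scalar model. The same proof shows that the oracle estimator, with exact predictors and all $\lambda_l=0$, has MSE at most $(JR/\sigma)^2/n$.

At width one every bounded field is a gradient field, so the theorem applies to unconstrained predictors. The next section shows that this fails at width two.

## 5 An Example of an Angle-Doubling Network

Identify $\mathbb R^2$ with $\mathbb C$, and let every layer apply

$$
f(z)=\frac{z^2}{\max(|z|,1/2)^2}. \tag{2}
$$

Here $R=1$ and $J=4$. Let $x_0=\exp(i(U+\theta))$ with $U$ uniform on $[0,2\pi)$, so that $T_0=ix_0$.

**Theorem 3.** There is an absolute constant $\sigma_0>0$ such that the following hold for $0<\sigma\le\sigma_0$.

**(a)** The network (2) has $A_l\ge\frac12(1.9)^l$ for all $l$.

**(b)** Let $d\ge2$, and let $e$ be any bounded field on $\mathbb R^d$ that is not a gradient field. There are constants $c>0$ and $R<\infty$ such that, for every $l\ge1$, some plain network with $J=4$ and radius $R$ has $|B_l(e)|\ge c\,(1.9)^l$.

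By the proof of Theorem 2, a gradient field has $|B_l(e)|\le(JR/\sigma)\|e\|_\infty$ in every network. Part (b) therefore makes the curl-free condition necessary as well as sufficient.

Give the network (2) loss-based feedback with noise as in Theorem 1(b). Our results yield the following comparison.

| Estimator | MSE |
|---|---|
| Backpropagation | $\Omega(3.6^L/n)$ |
| Oracle SG | $O(1/n)$ |
| Learned SG, unprojected | $\Omega(3.6^L/n)$ |
| Learned SG, curl-free | $O(1/n)$ |

The mechanism is topological. Each layer wraps the unit circle twice around itself and so doubles the circulation of a field. Small noise rarely changes a winding number, so averaging cannot cancel the growth. A gradient field has no circulation to double.

The linear module $\hat h(x)=Hx$ displays the same effect. When $\sigma=0$, its regression target on the circle is $2ix\,\langle ix^2,Hx^2\rangle$, whose population least-squares fit is $(H-H^\top)x$. Any antisymmetric error in $H$ doubles at every layer.

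## 6 A Depth-to-Width Law for Random Networks

We now ask how much unconstrained errors grow in a network that was not designed to amplify them.

**Definition 3 (Random normalized network).** The layers $f_l$ are independent of one another, of the noise, and of $(x_0,T_0)$. Each has $d$ independent centered Gaussian-process coordinates on the sphere, with covariance $k(\langle x,x'\rangle)$. Here $k(c)=\sum_{j\ge0}a_jc^j$ has coefficients $a_j\ge0$ and is smooth on $[-1,1]$. Since normalization removes the overall scale, we set $k(1)+\sigma^2=1$.

This is the limit of the block $x\mapsto p^{-1/2}\sum_{j\le p}v_j\,\varphi(\langle u_j,x\rangle+b_j)$ with Gaussian weights as $p\to\infty$ [1, 7, 18]. It covers tanh, GELU and sinusoidal activations at every gain. For tanh, increasing the gain makes $k'(1)$ arbitrarily large.

Write $\mathbf E$ for expectation over the layers. For a positive semidefinite kernel $K(\langle x,x'\rangle)$, let $\|e\|_K^2$ be the sum of the squared reproducing-kernel Hilbert norms of the coordinates of $e$. We assume that $K\in C^1[-1,1]$, and scale it so that $|K(c)|\le1$ and $(1-c^2)^2|K'(c)|\le1$.

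**Theorem 4.** Let $d\ge4$ and $l\ge1$, and put

$$
\Lambda=\frac{d-2}{d-3}.
$$

**(a) Backpropagation.** $\ \mathbf E\,\mathbb E|T_l|^2=\big(\tfrac{d-1}{d-2}\,k'(1)\big)^l\,\mathbb E|T_0|^2$.

**(b) Errors in kernel norm.**

$$
\mathbf E\sup_{\|e\|_K\le1}B_l(e)^2\le\frac{2d\,k'(1)}{\sigma^2}\Big(1+\log\frac1\sigma\Big)\Lambda^l .
$$

**(c) Arbitrary bounded errors.** $\ \mathbf E A_l^2\le C(d,k)\,\Lambda^l$.

**(d) Sharpness.** Let $k=(1-\sigma^2)k_0$, where $k_0(1)=1$ and

$$
k_0'(1)=\gamma_d:=\exp\big(\mathbb E\log\chi_d^2-\mathbb E\log\chi_{d-3}^2\big).
$$

Let $x_0$ be uniform on the sphere and $T_0=\Omega x_0$, where $\Omega\ne0$ is antisymmetric and $\|\Omega\|\le1$. Then

$$
\lim_{\sigma\to0}\ \liminf_{l\to\infty}\ (\mathbf EA_l^2)^{1/l}=\Lambda .
$$

For BP, the gain enters the base of the exponential. In the bounds for SG, it enters only the prefactor. The suprema lie inside the expectations, so the errors may depend on the whole network. Since $\gamma_d=1+3/d+O(d^{-2})$, the worst rate is already reached next to the edge of chaos, and no further increase in the gain can exceed it.

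The proof follows two independent passes through the same network. After gradient terms are separated out, their covariance obeys a closed, positive, scalar recursion. Gaussian projection and normalization multiply the function $(1-c^2)^{-2}$ by exactly $\Lambda$. By the Schwarz–Pick lemma, no activation can increase it.

**Corollary 1.** In a random normalized network:

**(a)** If all residuals satisfy $\|e_l\|_K\le\epsilon$, then the root mean square of the bias over networks is at most

$$
\epsilon+\frac{\epsilon L}{\sigma}\sqrt{2d\,k'(1)\big(1+\log\tfrac1\sigma\big)}\ \exp\Big(\frac{L}{2(d-3)}\Big).
$$

**(b)** There is a constant $C=C(d,k)$ such that, with probability at least $1-\delta$ over the network, the unprojected learned estimator satisfies

$$
\mathrm{MSE}\le\frac{(2L/\delta)^C}{n}\exp\Big(\frac L{d-3}\Big)
\qquad\text{for all }n\ge(2L/\delta)^C .
$$

**(c)** If $|T_0|=1$ and the feedback noise is as in Theorem 1(b), then BP has MSE at least $\frac{\nu^2}{2n}\big(k'(1)/2\big)^L$, with probability tending to one as $L\to\infty$.

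Part (b) uses no oracle and assumes nothing about regression accuracy. Together with part (c), it gives an exponential advantage over BP whenever $k'(1)>2\Lambda$.

## 7 Discussion, Limitation, and Future Work

Bootstrapping affects depth in two ways. Averaging cancels most of the Jacobian product in a random network, leaving growth controlled by depth divided by width. The growth that remains, in random and designed networks alike, comes from the curl of the errors. This gives a concrete reason to parameterize a predictor as the derivative of a scalar model.

The results have several limitations. The bias bounds in Theorem 2(a) and Corollary 1(a) have polynomial prefactors, although the latter measures error in a stronger norm. Our learned predictor is nonparametric and costs $O(n^2)$ kernel evaluations per layer. Its constants are exponential in $R^2/\sigma^2$, so its guarantees concern growing depth at fixed width and noise. Theorem 4 assumes infinitely wide hidden blocks, and its sharpness is proved in mean square. Finally, we study gradient estimation at fixed parameters and report no experiments. Finite hidden blocks, trained weights, and neuron-wise predictors on sparse graphs remain open.

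# Appendix

## A Related Work

**Synthetic gradients and value gradients.** Synthetic gradients were introduced in [12] and studied further in [6]. The closest work is [25], whose framework we adopt. Bootstrapping derivatives goes back to Werbos's dual heuristic programming [24]. Obtaining the predicted derivative from a scalar model is also an existing idea [5, 24]. Theorems 2 and 3 show that this choice decides whether errors can grow exponentially. The divergence examples of [10] concern learning with a changing greedy policy, whereas our network is fixed and Theorem 3 concerns the exact operator. On-policy linear TD, by comparison, is stable [23].

**Other remedies for exploding gradients.** Likelihood-ratio estimators and their combinations with BP can avoid the Jacobian product [15, 16, 19, 22]. They use the scalar loss and do not address errors in bootstrapped vector predictors. The freedom to alter a pathwise derivative by a divergence-free flux is used for variance reduction in [13].

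**Dynamo theory.** The adjoint of $Q_l$ transports and diffuses a flux, as the induction equation does for a magnetic field [2, 4]. Theorem 3 adapts the flux-doubling idea of the stretch–twist–fold dynamo. Two dimensions suffice here because layers need not be invertible. Reducing an isotropic two-point tensor to a scalar equation follows Kazantsev's treatment of white-in-time flows [14]. To our knowledge, the recursion in Lemma 2, the use of Schwarz–Pick to bound it, and the sharp constant $\Lambda$ are new.

**Random networks.** Correlation maps and the edge of chaos are studied in [20, 21], and Jacobians of deep Gaussian processes in [9]. The depth-to-width ratio is known to govern gradient fluctuations at critical initialization [11]. In Theorem 4 it bounds the growth of SG errors without any tuning to criticality.

## B Proof of Lemma 1

Let $\bar h_l(x)=\mathbb E[\tilde g_l\mid x_l=x]$. The Markov property gives $\bar h_L=h_L$ and

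$$
\bar h_l=\lambda_lQ_{l+1}\bar h_{l+1}+(1-\lambda_l)\hat h_l
=Q_{l+1}\bar h_{l+1}+(1-\lambda_l)e_l .
$$

It also gives $B_l(Q_{l+1}e)=B_{l+1}(e)$. Hence

$$
B_l(\bar h_l)=B_{l+1}(\bar h_{l+1})+(1-\lambda_l)B_l(e_l).
$$

Sum over $l$, and use $B_0(\bar h_0)=\mathbb E\langle T_0,\tilde g_0\rangle$ and $B_L(h_L)=\mu$. ∎

## C Proof of Theorem 1

We use a martingale decomposition of the kind standard for particle methods [8]. Let $\hat p_l(y)=\frac1n\sum_iq(y-m_l^i)$, and define a matrix $\Psi_l(x,y)$ by

$$
\Psi_l(x,y)v=Df_l(x)^\top\,\Pi\big[q(y-\cdot)DN(y)^\top v\big](f_l(x)).
$$

The exact operator and the operator applied by Definition 2 are, respectively,

$$
Q_l^\Pi e(x)=\int\Psi_l(x,y)e(N(y))\,dy,\qquad
\hat Q_le(x)=\frac1n\sum_j\frac{\Psi_l(x,y_l^j)e(x_l^j)}{\hat p_l(y_l^j)} .
$$

For either choice of $\Pi$,

$$
\|\Psi_l(x,y)\|\le J\,\|DN(y)\|\Big(1+\frac{R(|y|+R)}{\sigma^2}\Big)\sup_{|m|\le R}q(y-m).
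$$

The inequalities $(|y|-R)_+^2\ge\frac78|y|^2-7R^2$ and $(|y|+R)^2\le\frac54|y|^2+5R^2$ give

$$
\frac{\sup_{|m|\le R}q(y-m)^2}{\inf_{|m|\le R}q(y-m)}
\le(2\pi\sigma^2)^{-d/2}\exp\Big(\frac{10R^2-|y|^2/4}{\sigma^2}\Big).
$$

In the normalized case, $\|DN(y)\|^2=|y|^{-2}$ is locally integrable. For a suitable $C(d,\sigma)$ we therefore have

$$
\int\frac{\sup_x\|\Psi_l(x,y)\|^2}{\inf_{|m|\le R}q(y-m)}\,dy\le\Gamma. \tag{3}
$$

Let $\mathcal F_l$ be generated by all passes through layer $l$. Define

$$
\hat B_l(e)=\frac1n\sum_i\big\langle T_0^i,(\hat Q_1\cdots\hat Q_le)(x_0^i)\big\rangle,
\qquad
S_l=\sup_{\|e\|_\infty\le1}\mathbb E\,\hat B_l(e)^2,
$$

where the supremum is over deterministic fields. Given $\mathcal F_{l-1}$, the $y_l^j$ are independent and their densities average to $\hat p_l$. Thus

$$
\mathbb E[\hat B_l(e)\mid\mathcal F_{l-1}]=\hat B_{l-1}(Q_l^\Pi e), \tag{4}
$$

and, by (3),

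$$
\mathbb E\operatorname{Var}(\hat B_l(e)\mid\mathcal F_{l-1})
\le\frac1n\,\mathbb E\int\frac{\hat B_{l-1}\big(\Psi_l(\cdot,y)e(N(y))\big)^2}{\hat p_l(y)}\,dy
\le\frac\Gamma nS_{l-1}\|e\|_\infty^2. \tag{5}
$$

At $l=L$, the same argument applies with $g_L^j$ in place of $e(x_L^j)$. The right side of (4) then contains $h_L$, and $\|e\|_\infty$ in (5) is replaced by $1$.

Iterating (4) gives $\mathbb E\hat\mu=B_0(Q_1^\Pi\cdots Q_L^\Pi h_L)$. This equals $\mu$ when $\Pi$ is the identity. It also equals $\mu$ when $h_L=\nabla\ell$, by (1) and because $Q_l^\Pi=Q_l$ on gradient fields.

**Part (a).** Fix $e$ with $\|e\|_\infty\le1$. By (4), the sequence $\hat B_a(Q^\Pi_{a+1}\cdots Q^\Pi_le)$, $0\le a\le l$, is a martingale. Orthogonality of its increments and (5) give

$$
S_l\le U_l:=M^2\rho^{2l}+\beta\sum_{a=1}^l\rho^{2(l-a)}S_{a-1}.
$$

Since $U_l=\rho^2U_{l-1}+\beta S_{l-1}\le(\rho^2+\beta)U_{l-1}$, we obtain $U_l\le M^2(\rho^2+\beta)^l$.

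Apply the same decomposition to $\hat\mu$. Its initial term is an average of $n$ independent variables bounded by $M\rho^L$. Therefore

$$
\operatorname{Var}(\hat\mu)\le\frac{M^2\rho^{2L}}n+M^2\big((\rho^2+\beta)^L-\rho^{2L}\big),
$$

and the mean value theorem proves (a).

**Part (b).** Write the estimator as $\sum_j\langle a_j,g_L^j\rangle$, where the $a_j$ depend on the forward passes. Unbiasedness gives $B_L(e)=\mathbb E\sum_j\langle a_j,e(x_L^j)\rangle$ for every bounded $e$. By Cauchy–Schwarz, $A_L^2\le n\,\mathbb E\sum_j|a_j|^2$. The variance conditional on the forward passes is $\nu^2\sum_j|a_j|^2$, which proves the first claim. For BP, take $a_j=T_L^j/n$. ∎

## D Proof of Theorem 2

Write $\operatorname{osc}V=\sup V-\inf V$. Differentiating the Gaussian density gives

$$
\|\nabla P_lV\|_\infty\le\frac J{2\sigma}\operatorname{osc}V. \tag{6}
$$

Also $\operatorname{osc}P_lV\le\rho\operatorname{osc}V$, where $\rho\in(0,1)$ is the total variation distance between two Gaussians of covariance $\sigma^2I$ whose means are $2R$ apart.

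**Part (a).** By (1) and backward induction, every $\bar h_l$ is a gradient field. Hence $e_l=\nabla V_l$ for an $\epsilon$-Lipschitz function $V_l$. The convolution $q*V_l$ is also $\epsilon$-Lipschitz, so $P_lV_l=(q*V_l)\circ f_l$ has oscillation at most $2R\epsilon$. For $l\ge2$, equations (1) and (6) give

$$
|B_l(e_l)|\le\|\nabla P_1\cdots P_lV_l\|_\infty\le\frac{JR}\sigma\epsilon .
$$

For $l=0$ and $l=1$, the direct bounds $\epsilon$ and $J\epsilon$ suffice. Now apply Lemma 1.

**Part (b).** Let $\|e\|_\infty\le1$ and put $V(m)=\int_0^1\langle\mathcal Se(tm),m\rangle\,dt$. On the ball of radius $R$, we have $|V|\le R$ and $|\nabla V|\le1+R/\sigma$. Thus $Q_b^\Pi e=\nabla(V\circ f_b)$ has norm at most $J(1+R/\sigma)$. For $b-a\ge2$,

$$
\|Q^\Pi_{a+1}\cdots Q^\Pi_be\|_\infty
=\|\nabla P_{a+1}\cdots P_{b-1}(V\circ f_b)\|_\infty
\le\frac{JR}\sigma\rho^{\,b-a-2}.
$$

Theorem 1(a) therefore applies with $\rho<1$ and with $M$ independent of $L$. Once $n$ is large enough that $\beta\le(1-\rho^2)/2$, the factor $L(\rho^2+\beta)^{L-1}$ is bounded uniformly in $L$. The estimator is unbiased, so its MSE is at most $C/n$. ∎

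## E Proof of Theorem 3

**Part (a).** For a profile $a$ with $a(r)/r$ bounded, define the tangential field $e_a(z)=a(|z|)\,iz/|z|^2$. Its circulation around the circle of radius $r$ is $2\pi a(r)$, and $B_0(e_a)=a(1)$.

Rotation and reflection symmetry give $\mathcal Se_a=e_{\tilde a}$, where

$$
\tilde a(|m|)=\mathbb E\Big[a(|y|)\frac{\langle m,y\rangle}{|y|^2}\Big],\qquad y=m+\sigma\xi .
$$

The map $a\mapsto\tilde a$ preserves nonnegativity. Indeed, in polar coordinates its angular factor is $\int_0^{2\pi}\cos\alpha\,\exp(t\cos\alpha)\,d\alpha$, which is nonnegative for $t\ge0$.

The map (2) doubles angles and sends radius $r$ to $\min(4r^2,1)$. Hence $Qe_a$ is tangential, with profile $2\tilde a(\min(4r^2,1))$.

Take $a_0=\mathbf 1\{r\ge1/2\}$. By dominated convergence, $\tilde a_0(1)\to1$ as $\sigma\to0$. Choose $\sigma_0$ so that $2\tilde a_0(1)\ge1.9$ for all $\sigma\le\sigma_0$. The profile of $Qe_{a_0}$ is then at least $1.9\,a_0$. By positivity, the profile of $Q^le_{a_0}$ is at least $(1.9)^la_0$. Consequently

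$$
B_l(e_{a_0})\ge(1.9)^l,\qquad B_l(e_a)\ge0\ \text{ for every }a\ge0. \tag{7}
$$

Since $\|e_{a_0}\|_\infty\le2$, part (a) follows.

**Part (b).** Gaussian convolution is injective on tempered distributions, so the smooth field $\mathcal Se$ has nonzero curl. Choose a flat, oriented, closed two-dimensional disc on which the corresponding component of the curl is positive. Write it as $\{m_0+Ez:|z|\le1\}$, where $E$ is linear and $\|E\|\le1$.

Let every layer read only the first two coordinates $z$. Use (2), padded with zeros, for the first $l-1$ layers, and set

$$
f_l(z)=m_0+Ez/\max(|z|,1).
$$

By Stokes' theorem, the circulation of $Q_le$ around the circle $|z|=r$ is nonnegative for every $r$. It is at least $2\pi c'$ for $r\ge1/2$, with $c'>0$ independent of $l$.

The planar part of $(x_{l-1},T_{l-1})$ has a rotation-invariant law. To see this, rotate $x_0$ by $\alpha$ and each $\xi_j$ by $2^j\alpha$. We may therefore replace $Q_le$ by its rotation average inside $B_{l-1}$. This average is the sum of a radial field and a field $e_a$ with $a\ge c'a_0$.

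The radial field is a gradient. By (1), its response is proportional to the circulation of a gradient around the unit circle, so it vanishes. Equation (7) now gives

$$
B_l(e)=B_{l-1}(Q_le)\ge c'(1.9)^{l-1}.\qquad\blacksquare
$$

## F Proof of Theorem 4

Since $k$ is smooth, each $f_l$ has smooth sample paths. Its $C^p$ norms have Gaussian tails by Fernique's theorem.

### F.1 The two-pass recursion

Run two independent passes through the same network, and mark the second by primes. Averaged over the network, $(x_l,T_l,x_l',T_l')$ is a Markov chain. Let $\mathcal Q$ be its transition operator. We apply it to functions of $(x,t,x',t')$ that are bilinear in the tangent vectors $t,t'$.

Put $c=\langle x,x'\rangle$. For scalar functions $u$ and $F$, define

$$
[u]=u(c)\langle t,x'\rangle\langle x,t'\rangle,
\qquad
\partial\partial'F=F'(c)\langle t,t'\rangle+[F''].
$$

The second expression is the mixed derivative of $F(\langle x,x'\rangle)$ in the directions $t$ and $t'$.

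For $|\kappa|<1$, let $\mathbb E_\kappa$ denote expectation over jointly Gaussian vectors $Y,Y'\in\mathbb R^d$, each standard, with cross-covariance $\kappa I$. Write

$$
r=|Y|,\qquad r'=|Y'|,\qquad c_1=\frac{\langle Y,Y'\rangle}{rr'},\qquad s=1-\kappa^2 .
$$

Given $x,x'$, the next pair of pre-activations has this law with $\kappa=k(c)$. In particular $|\kappa|\le1-\sigma^2$, and so $s\ge\sigma^2$.

For $F\in C^2[-1,1]$, let $\bar F(\kappa)=\mathbb E_\kappa F(c_1)$. Then

$$
\mathcal Q(\partial\partial'F)=\partial\partial'(\bar F\circ k). \tag{8}
$$

To justify the interchange of derivatives and expectations, first average over the noise. The derivative singularities $1/r$ and $1/r'$ are integrable, and the result has bounded derivatives in $(m,m')$. We may then average over $f_l$.

**Lemma 2.** For bounded continuous $u$, put $v(c)=(1-c^2)u(c)$ and define

$$
(\mathcal Tu)(c)=\frac{k'(c)^2}{1-k(c)^2}\,\mathbb E_{k(c)}\Big[\frac{d-2}{r^2}\,v(c_1)\Big],
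\qquad
G_u(\kappa)=-\int_0^\kappa\mathbb E_{\kappa'}\Big[\frac{c_1v(c_1)}{rr'}\Big]d\kappa' .
$$

Then $\mathcal Q[u]=[\mathcal Tu]+\partial\partial'(G_u\circ k)$.

*Proof.* We abbreviate $G=G_u$ and $v=v(c_1)$.

*Step 1: Gaussian conditioning.* Take a feature map for $k$, and append $\sigma$ in a separate extra coordinate for each pass. This gives unit vectors $\Phi,\Phi'$ with $\langle\Phi,\Phi'\rangle=\kappa$. Let $\tau\perp\Phi$ and $\tau'\perp\Phi'$ be their derivatives along $t$ and $t'$. The pre-activations and their derivatives have the law of $W\Phi,W\Phi',W\tau,W\tau'$, where $W$ has $d$ rows of independent standard Gaussian entries.

Set

$$
a=\langle\tau,\Phi'\rangle=k'(c)\langle t,x'\rangle,\qquad
a'=\langle\tau',\Phi\rangle=k'(c)\langle x,t'\rangle,
$$

and decompose

$$
\tau=\frac as(\Phi'-\kappa\Phi)+\tau_\perp,\qquad
\tau'=\frac{a'}s(\Phi-\kappa\Phi')+\tau'_\perp .
$$

Both remainders are orthogonal to $\Phi$ and $\Phi'$, and

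$$
\langle\tau_\perp,\tau'_\perp\rangle=\langle\tau,\tau'\rangle+\kappa aa'/s.
$$

With $x_1=Y/r$, $x_1'=Y'/r'$ and $t_1=DN(Y)W\tau$, we have

$$
\langle t_1,x_1'\rangle=\frac{a\,r'(1-c_1^2)}{s\,r}+\frac{\langle W\tau_\perp,\,x_1'-c_1x_1\rangle}{r}.
$$

The symmetric formula holds for $\langle x_1,t_1'\rangle$. The pair $(W\tau_\perp,W\tau_\perp')$ is centered and independent of $(Y,Y')$. Also,

$$
\langle x_1'-c_1x_1,\,x_1-c_1x_1'\rangle=-c_1(1-c_1^2).
$$

It follows that

$$
\mathcal Q[u]=G'(\kappa)\langle\tau_\perp,\tau'_\perp\rangle+\frac{aa'}{s^2}\,\mathbb E_\kappa[(1-c_1^2)v]. \tag{9}
$$

Since $\partial\partial'(G\circ k)=G'\langle\tau,\tau'\rangle+G''aa'$, we obtain

$$
\mathcal Q[u]-\partial\partial'(G\circ k)
=\frac{aa'}s\Big\{\frac{\mathbb E_\kappa[(1-c_1^2)v]}s+\kappa G'-sG''\Big\}. \tag{10}
$$

*Step 2: Differentiation in $\kappa$.* The density of $(Y,Y')$ is proportional to $s^{-d/2}\exp(-\omega/2)$, where

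$$
\omega=(r^2+r'^2-2\kappa c_1rr')/s.
$$

Its logarithmic derivative in $\kappa$ is $(d\kappa+c_1rr'-\kappa\omega)/s$.

The function $\psi=c_1v/(rr')$ is homogeneous of degree $-2$. In whitened coordinates, $\omega\sim\chi^2_{2d}$ is independent of the direction. Hence $\mathbb E_\kappa[\omega\psi]=(2d-2)\mathbb E_\kappa\psi$. Differentiating $G'=-\mathbb E_\kappa\psi$ gives

$$
sG''=-(d-2)\kappa G'-\mathbb E_\kappa[c_1^2v].
$$

With $z=\kappa c_1$, the braces in (10) therefore equal

$$
\mathbb E_\kappa\Big[v\,\Big(\frac{1-z^2}s-\frac{(d-1)z}{rr'}\Big)\Big]. \tag{11}
$$

*Step 3: Radial integration by parts.* Given $c_1$, the density of $(r,r')$ is proportional to

$$
(rr')^{d-1}\exp\big(-(r^2+r'^2-2zrr')/(2s)\big).
$$

By symmetry, $\eta:=\mathbb E_\kappa[r/r'\mid c_1]=\mathbb E_\kappa[r'/r\mid c_1]$. Multiply the density by $1/r'$ or by $1/r$, differentiate in $r$, and integrate. The boundary terms vanish because $d>2$. The two resulting identities are

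$$
\mathbb E_\kappa\Big[\frac{d-1}{rr'}\,\Big|\,c_1\Big]=\frac{\eta-z}s,
\qquad
\mathbb E_\kappa\Big[\frac{d-2}{r^2}\,\Big|\,c_1\Big]=\frac{1-z\eta}s .
$$

Since $(1-z^2)-z(\eta-z)=1-z\eta$, expression (11) equals $\mathbb E_\kappa[(d-2)v/r^2]$. Substituting into (10) proves the lemma. ∎

**Lemma 3.** For $|\kappa|<1$,

$$
\mathbb E_\kappa\Big[\frac{d-2}{r^2(1-c_1^2)}\Big]=\frac{\Lambda}{1-\kappa^2}. \tag{12}
$$

Consequently $u_*(c)=(1-c^2)^{-2}$ satisfies $\mathcal Tu_*\le\Lambda u_*$ on $(-1,1)$.

*Proof.* Split $Y'$ into its components along and orthogonal to $Y$. This gives

$$
\frac{c_1}{\sqrt{1-c_1^2}}=\frac{r\kappa/\sqrt s+Z}{\chi}, \tag{13}
$$

where $r^2\sim\chi^2_d$, $Z\sim\mathcal N(0,1)$ and $\chi^2\sim\chi^2_{d-1}$ are independent. Since $\mathbb E\chi^{-2}=1/(d-3)$,

$$
\mathbb E_\kappa\Big[\frac1{1-c_1^2}\,\Big|\,r\Big]=\Lambda+\frac{r^2\kappa^2}{(d-3)s}.
$$

Multiply by $(d-2)/r^2$, which has mean one. The expectation is $\Lambda(1+\kappa^2/s)=\Lambda/s$, proving (12).

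It follows that $\mathcal Tu_*=\Lambda\,k'^2/(1-k^2)^2$. The coefficients of $k$ are nonnegative and sum to less than one, so $k$ is a holomorphic self-map of the unit disc. For such a map, the Schwarz–Pick lemma states that

$$
\frac{|k'(c)|}{1-|k(c)|^2}\le\frac1{1-|c|^2}.
$$

Squaring completes the proof. ∎

### F.2 Proof of part (a)

In the notation of Lemma 2, $\tau\perp\Phi$ and $|\tau|^2=k'(1)|t|^2$. Thus $W\tau$ is independent of $Y$. Each layer multiplies $|T|^2$ by an independent copy of

$$
k'(1)\,\chi^2_{d-1}/\chi^2_d, \tag{14}
$$

with independent numerator and denominator. This variable has mean $k'(1)(d-1)/(d-2)$. ∎

### F.3 Proof of part (b)

By the reproducing property,

$$
\sup_{\|e\|_K\le1}B_l(e)^2=\mathbb E\big[K(\langle x_l,x_l'\rangle)\langle T_l,T_l'\rangle\big]. \tag{15}
$$

Let $F_0(c)=\int_0^cK$ and $u_0=K'$. Then $K(c)\langle t,t'\rangle=\partial\partial'F_0-[u_0]$. By (8) and Lemma 2, applying $\mathcal Q$ a total of $j$ times gives $\partial\partial'F_j-[u_j]$, where

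$$
u_{j+1}=\mathcal Tu_j,\qquad F_{j+1}=(\bar F_j-G_{u_j})\circ k .
$$

These functions are smooth for $j\ge1$, because $|k|\le1-\sigma^2$.

The operator $\mathcal T$ preserves nonnegativity and $|u_0|\le u_*$. Lemma 3 therefore gives $|u_j|\le\Lambda^ju_*$. Using $2/(rr')\le r^{-2}+r'^{-2}$, symmetry and (12), we also get

$$
|G_{u_j}'(\kappa)|\le\frac{\Lambda^{j+1}}{(d-2)s}=\frac{(\Lambda-1)\Lambda^j}{1-\kappa^2}. \tag{16}
$$

Averaging does not increase the supremum norm. Integrating (16) and summing over $j$ yields

$$
\|F_j\|_\infty\le1+(\Lambda^j-1)\operatorname{artanh}(1-\sigma^2)
\le\Lambda^j\Big(1+\log\frac1\sigma\Big). \tag{17}
$$

It remains to evaluate $\partial\partial'F_{l-1}-[u_{l-1}]$ at layer one and take its expectation.

For the first term, integrate by parts in the two independent noises of that layer. Conditional on $f_1$ and the inputs, the result is at most

$$
\sigma^{-2}\|F_{l-1}\|_\infty\,|Df_1(x_0)T_0|\,|Df_1(x_0')T_0'|
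$$

in absolute value. Its expectation is at most $d\,k'(1)\sigma^{-2}\|F_{l-1}\|_\infty$.

For the second term, use (9). By (16) and $\Lambda\le2$, the coefficient of $\langle\tau_\perp,\tau_\perp'\rangle$ has absolute value at most $\Lambda^{l-1}/s$. The bound on $u_{l-1}$ gives the same estimate for the coefficient of $aa'/s$. Moreover,

$$
|\tau_\perp|^2+a^2/s=|\tau|^2\le k'(1),
$$

and likewise for the second pass. By Cauchy–Schwarz, this term contributes at most $k'(1)\Lambda^{l-1}/\sigma^2$.

Adding the two bounds and using (17) proves (b). ∎

### F.4 Proof of part (c)

For a sufficiently large integer $p$, the Sobolev space $H^p$ on the sphere has a reproducing kernel $K(\langle x,x'\rangle)$ with $K\in C^1[-1,1]$. Rescale $K$ as in Section 6.

If $\|e\|_\infty\le1$, then $\mathcal Se$ is the Gaussian convolution of a field bounded by $1/|y|$. Its derivatives through order $p$ are bounded by constants depending only on $d,\sigma,p$. The chain rule gives

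$$
\|Q_le\|_K\le C\big(1+\|f_l\|_{C^{p+1}}\big)^{p+1}.
$$

The right side has finite second moment and is independent of $B_{l-1}$. Since $B_l(e)=B_{l-1}(Q_le)$, part (b) proves the claim for $l\ge2$. For $l=1$, use part (a). ∎

### F.5 Proof of part (d)

The upper bound follows from (c). For the lower bound, take $K(c)=c$. Fields in its unit ball have supremum norm at most one, and $u_0=1$.

The law of $x_0$ is invariant under $\exp(\theta\Omega)$, so every term $\partial\partial'F$ has mean zero at layer zero. Antisymmetry of $\Omega$ and (15) give

$$
\mathbf EA_l^2\ge\mathbb E\big[(\mathcal T^l1)(\langle x_0,x_0'\rangle)\,\langle\Omega x_0,x_0'\rangle^2\big]. \tag{18}
$$

Fix $\varepsilon\in(0,1)$. It suffices to find, for every small $\sigma$, a nonzero continuous $u\ge0$ on $[-1,1]$ such that

$$
\mathcal Tu\ge(1-\varepsilon)\Lambda u. \tag{19}
$$

Indeed, $1\ge u/\|u\|_\infty$, so (18) is then at least a positive constant times $((1-\varepsilon)\Lambda)^l$.

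*Step 1: A limiting random walk.* Write $\gamma=\gamma_d$. Parameterize $c\in(0,1)$ by

$$
c/\sqrt{1-c^2}=\sigma^{-1/2}\exp(w).
$$

For $w$ in a compact set, $1-c$ has order $\sigma$, which is much larger than $\sigma^2$. Hence, uniformly on that set as $\sigma\to0$,

$$
k'(c)\to\gamma,\qquad\frac{1-k(c)^2}{1-c^2}\to\gamma .
$$

Weighting by $(d-2)/r^2$ changes the law of $r^2$ from $\chi^2_d$ to $\chi^2_{d-2}$. Denote the weighted expectation by $\widetilde{\mathbb E}$. By (13), the coordinate corresponding to $c_1$ converges to $w+X$, where

$$
X=\log\frac r{\sqrt\gamma\,\chi}.
$$

Take a continuous, compactly supported $\varphi\ge0$. Define $u$ by $(1-c^2)u(c)=\exp(2w)\varphi(w)$ on $(0,1)$, and set $u=0$ elsewhere. Uniform continuity and dominated convergence give, uniformly on the support of $\varphi$,

$$
\exp(-2w)(1-c^2)(\mathcal Tu)(c)
\ \longrightarrow\
\gamma\,\widetilde{\mathbb E}\big[\exp(2X)\varphi(w+X)\big]
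=\Lambda\,\widehat{\mathbb E}\,\varphi(w+X). \tag{20}
$$

Here $\widehat{\mathbb E}$ includes the further weight $r^2/(\Lambda\chi^2)$, which has mean one. Under this law, $r^2\sim\chi^2_d$ and $\chi^2\sim\chi^2_{d-3}$. Thus $X$ has full support and is integrable, and the definition of $\gamma_d$ gives $\widehat{\mathbb E}X=0$.

*Step 2: A test function.* Let $\varphi(w)=(b-|w|)_+$. For $0\le w\le b$,

$$
\widehat{\mathbb E}\varphi(w+X)=\varphi(w)-2\widehat{\mathbb E}(w+X)_-+\widehat{\mathbb E}(|w+X|-b)_+ .
$$

There are three ranges to consider.

- For $w\le b/2$, the subtracted term is at most $\widehat{\mathbb E}|X|$, while $\varphi(w)\ge b/2$.
- For $b/2\le w\le b-1$, the subtracted term tends uniformly to zero as $b\to\infty$, while $\varphi(w)\ge1$.
- For $b-1\le w\le b$, the last term is at least $\widehat{\mathbb E}(X-1)_+>0$, and so eventually exceeds the subtracted term.

For negative $w$, apply the same argument to $-X$. For large fixed $b$, we conclude that

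$$
\widehat{\mathbb E}\varphi(w+X)>(1-\varepsilon)\varphi(w)\qquad\text{on }[-b,b].
$$

By compactness and (20), inequality (19) holds on the support of $u$ for all small $\sigma$. Outside the support it holds by positivity. Since $\varepsilon$ was arbitrary, part (d) follows. ∎

## G Proof of Corollary 1

**Part (a).** Apply Minkowski's inequality to Lemma 1. The term $l=0$ is at most $\epsilon$, because $\|e_0\|_\infty\le\|e_0\|_K$. Bound the other terms by Theorem 4(b), using $\Lambda\le\exp(1/(d-3))$.

**Part (b).** Constants in this proof depend only on $d$ and $k$. Integrating the formula for $\mathcal S$ in polar coordinates gives

$$
\|Q_{a+1}h\|_\infty\le C\big(1+\|f_{a+1}\|_{C^1}\big)^{d}\int|h(x)|\,dx,
$$

where $dx$ is the uniform measure on the sphere.

Take $h=Q_{a+2}\cdots Q_be$ with $\|e\|_\infty\le1$ and $b-a\ge2$. For each $x$, the norm $|h(x)|$ is at most the sum of the amplifications started at $(x,t)$, as $t$ ranges over an orthonormal tangent basis. Theorem 4(c) applies to each of these, and they are independent of $f_{a+1}$. Therefore

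$$
\mathbf E\,\|Q_{a+1}\cdots Q_b\|_{\infty\to\infty}^2\le C\Lambda^{b-a}.
$$

The case $b-a=1$ follows directly from the first display.

By Markov's inequality and a union bound over at most $L^2$ pairs, the hypothesis of Theorem 1(a) holds with $\rho^2=\Lambda$ and $M^2=CL^2/\delta$, with probability at least $1-\delta/2$.

By the Gaussian tail bound, with probability at least $1-\delta/2$ all layers have $R,J\le C\sqrt{\log(2L/\delta)}$. On this event, $\Gamma\le(2L/\delta)^C$.

For $n\ge LM^2\Gamma$, we have $\beta\le1/L$ and hence $(\Lambda+\beta)^{L-1}\le3\Lambda^L$. The estimator is unbiased, so Theorem 1(a) proves the claim.

**Part (c).** Let $\psi_0$ be the digamma function. Its concavity gives, for $d\ge4$,

$$
\mathbb E\log\frac{\chi^2_{d-1}}{\chi^2_d}
=\psi_0\Big(\frac{d-1}2\Big)-\psi_0\Big(\frac d2\Big)
\ge\psi_0(3/2)-\psi_0(2)=1-2\log2>-\log2 .
$$

By (14) and the law of large numbers, $|T_L|^2\ge(k'(1)/2)^L$ with probability tending to one, jointly over the network and the pass. By Markov's inequality, with probability tending to one over the network, this event has conditional probability at least $1/2$. For those networks,

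$$
\mathbb E|T_L|^2\ge\tfrac12\big(k'(1)/2\big)^L .
$$

Theorem 1(b) completes the proof. ∎
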